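\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\bsigma}{\mathbf{\Sigma}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\fdr}{\mathsf{FDR}}
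\newcommand{\pow}{\mathsf{PWR}}
\newcommand{\esd}{\mathsf{ESD}}
\newcommand{\LP}{\|(\bP_{jj})_j\|_{\mathsf{LP}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\var}{Var}

\title{Fundamental limits of false discovery rate control\\ for correlated designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effective signal deficiency (ESD) of Liu and Rigollet is a functional of the covariance $\bsigma$ of the predictors that vanishes exactly when a given selection method has false discovery rate (FDR) tending to $0$ and power tending to $1$. They computed it for the debiased Lasso and for knockoff filters, assuming a distributional limit. We compute it for the best possible method and an arbitrary sequence of covariances. Consider the Gaussian linear model with $n/p\to\delta$, in which a random fraction $\alpha$ of the coefficients is drawn from a smooth density. Full power under FDR control is possible for all $\alpha<a$ if and only if $a\le\delta$, all but $o(p)$ eigenvalues of a random principal submatrix of $\bsigma$ of density $a$ diverge, and all but $o(p)$ eigenvalues of $\sqrt p\,\bsigma$ diverge. The first spectral condition is the price of finding the support, and the second is the price of the FDR guarantee. Our procedure has the same finite-sample guarantee as model-X knockoffs. It has full power on designs where no knockoff filter does, and even on designs where no single coefficient can be tested. For sparse graphical models the criterion reduces to that of Liu and Rigollet for the Lasso, which is therefore optimal there among all methods.
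\end{abstract}

\section{Introduction}

A scientist who regresses a response on many predictors asks two things of the list of selected variables. It should carry an error guarantee that holds whatever the truth is, and it should be nearly complete when the truth is sparse. Correlation between predictors works against both. This paper determines how much correlation can be tolerated.

We use the model and scaling of Liu and Rigollet~\cite{LR}. The data are $n$ independent copies of $(X,Y)\in\R^p\times\R$, with
\begin{equation}\label{e_model}
Y=X^\top\theta+\xi,\qquad X\sim\cN(0,\bsigma),\qquad \xi\sim\cN(0,n\sigma^2),
\end{equation}
and $\xi$ independent of $X$. The matrix $\bsigma=\bsigma^{(p)}$ is known and positive definite, with inverse $\bP$. The constant $\sigma$ is known, and $n/p\to\delta\in(0,\infty)$. Let $S$ be the set of non-null variables, which in \eqref{e_model} is the support of $\theta$. A procedure, possibly randomized, selects a set $R\subset[p]$. Its false discovery rate~\cite{BH} and its power are
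\[
\fdr=\E\frac{|R\setminus S|}{|R|\vee1},\qquad \pow=\E\frac{|R\cap S|}{|S|\vee1}.
\]
It is \emph{consistent} if $\fdr\to0$ and $\pow\to1$.

The model-X knockoff filter~\cite{BC,CFJL} guarantees $\fdr\le q$ in finite samples, for every conditional law of $Y$ given $X$. Liu and Rigollet asked for which $\bsigma$ it is also consistent. They called a functional of $\bsigma$ that decides consistency an \emph{effective signal deficiency}. For their baseline, the debiased Lasso with an oracle threshold, they found the ESD
\begin{equation}\label{e_lp}
\LP:=\inf\big\{\epsilon>0:\ \#\{j:\bP_{jj}\ge\epsilon\}\le\epsilon p\big\}.
\end{equation}
It vanishes when most of the conditional variances $\var(X_j|X_{\neg j})=1/\bP_{jj}$ diverge. For knockoff filters they found the same expression, with $\bP$ replaced by the joint precision matrix of the variables and their knockoffs.

These criteria describe particular methods. When they fail, they do not say whether the fault lies with the method or with the design.

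\medskip
\noindent{\bf Our contribution.} We find the ESD of the problem itself. Theorem~\ref{thm_main} gives a necessary and sufficient condition on $\bsigma$ for the existence of a procedure that controls the FDR and has power tending to one. It covers every $\delta>0$ and assumes neither a distributional limit nor any bound on the eigenvalues of $\bsigma$.

The condition has two parts. The first says that most of $\theta$ could be estimated if its support were known. We show that this is already enough to \emph{find} the support, at the same critical sparsity, for every covariance. The second part measures the cost of a guarantee that holds for all $\theta$: all but $o(p)$ eigenvalues of $\bsigma$ must be much larger than $p^{-1/2}$. Knockoff filters and methods based on valid $p$-values need the stronger condition $\LP\to0$, which forces most eigenvalues to diverge.

The result is information-theoretic. Our procedure uses exhaustive search in general, although it runs in polynomial time in the main example of Section~\ref{sec_ex} when $\alpha$ is small. We also need the nonzero coefficients to have a density, and we show that the theorem fails if their law has atoms.

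\medskip
\noindent{\bf Notation.} We set $[p]=\{1,\dots,p\}$. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices; $\|\cdot\|_F$ is the Frobenius norm and $\|v\|_{\bsigma}^2=v^\top\bsigma v$. For $T\subset[p]$, we identify $\R^T$ with the vectors supported on $T$. We write $\bA_T$ for the columns of $\bA$ in $T$, and $\bsigma_{TT}$ for a principal submatrix. The orthogonal projector onto a subspace $F$ is $\Pi_F$. Limits are taken as $p\to\infty$, and ``w.h.p.'' means with probability tending to one.

\section{Existing work}

\noindent{\sc Power of FDR procedures:} The results of \cite{LR} assume a standard distributional limit in the sense of \cite{JM}. For $\delta\le1$ they leave open whether a small value of \eqref{e_lp} suffices for consistency. Distributional results for the Lasso were later proved for well-conditioned $\bsigma$~\cite{CMW}. Specific knockoff and resampling methods are analyzed in \cite{WBC,WJ,KLM,SJ,Liu}. Li and Fithian~\cite{LF} bound the power of all fixed-X knockoff filters, and give designs where these fail while Bonferroni's method succeeds. Ahn, Lin and Mei~\cite{ALM} seek the best power under a prior among all procedures with finite-sample FDR control, for isotropic designs. We adopt their formulation. To our knowledge, the covariances that allow full power in this formulation have not been characterized before.

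\medskip
\noindent{\sc Support recovery:} Without an FDR guarantee, the minimax sample size for exact recovery under general $\bsigma$ is known in terms of the smallest eigenvalue of conditional covariances over all pairs of supports~\cite{Wai,GA}. A single duplicated predictor makes this quantity zero, so it cannot serve as an ESD. For i.i.d.\ or optimized measurement matrices, the high signal-to-noise threshold $\delta>\alpha$ appears in \cite{RG,WV}. Arbitrary designs with random supports are studied in \cite{CMS}, where the goal is efficient prediction. Our first condition says that correcting random errors is as easy as correcting random erasures. Implications of this type, with a loss in the noise rate, are known for binary linear codes~\cite{HSS}.

\medskip
\noindent{\sc Confidence sets:} Our procedure draws on sample splitting~\cite{WasR}, debiasing~\cite{JM}, and bounds on false discoveries obtained by inverting tests~\cite{GW}. The scale $\sqrt p$ is familiar from honest confidence balls and signal detection~\cite{Li,ITV,NvdG}. We take the $U$-statistic of the upper bound and the $\chi^2$ mixture method of the lower bound from that literature.

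\section{Overview of the main results}

Power is evaluated under a prior. The coefficients $\theta_j$ are independent of each other and of $(X,\xi)$. Each is $0$ with probability $1-\alpha$ and is drawn from a law $\nu$ otherwise, where $\alpha\in(0,1)$ and $\nu$ do not depend on $p$. We call $\nu$ \emph{admissible} if it has a bounded density $f$ and a finite second moment. We call it \emph{regular} if in addition $f$ is absolutely continuous, has finite Fisher information, and satisfies $f(0)>0$. Gaussian and Laplace laws are regular. As in \cite{LR}, a strong signal is expressed by a large $\bsigma$.

The FDR guarantee does not involve the prior.

\begin{defn}[Validity]
A procedure is \emph{valid at level $q$} if $\fdr\le q$ for every conditional law of $Y$ given $X\sim\cN(0,\bsigma)$, where $j$ is null when $Y$ and $X_j$ are independent given $X_{\neg j}$. It is \emph{weakly valid at level $q$} if $\limsup_p\sup_{\theta\in\R^p}\fdr\le q$ in the model \eqref{e_model}.
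\end{defn}

Our procedure is valid, and our lower bounds apply to all weakly valid procedures.

For a positive semidefinite matrix $\bH$, let $\sN_t(\bH)$ be the number of its eigenvalues in $[0,t]$, and let
\[
\sD(\bH):=\tr(\bI+\bH)^{-1}=\int_0^\infty\frac{\sN_t(\bH)}{(1+t)^2}\,dt .
\]
If $\bH$ has size at most $p$, then
\begin{equation}\label{e_DN}
\frac{\sN_t(\bH)}{1+t}\le\sD(\bH)\le\sN_t(\bH)+\frac p{1+t}.
\end{equation}
So $\sD(\bH)=o(p)$ means that all but $o(p)$ eigenvalues diverge.

\begin{defn}[Effective signal deficiency of the design]
For $a\in(0,1]$, let $T\subset[p]$ contain each index independently with probability $a$. Set
\[
L_a:=\frac1p\,\E\,\sD(\bsigma_{TT}),\qquad K:=\frac1p\,\sD(\sqrt p\,\bsigma),\qquad \esd_a:=L_a+K .
\]
\end{defn}

\begin{thm}\label{thm_main}
Let $a\in(0,1]$. For any sequence of positive definite covariances, the following are equivalent.
\begin{enumerate}
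\item[(i)] $a\le\delta$ and $\esd_a\to0$.
\item[(ii)] For every $q\in(0,1)$ there is a procedure, valid at level $q$, that has $\pow\to1$ for all $\alpha<a$ and all admissible $\nu$.
\item[(iii)] For some regular $\nu$, every $\alpha<a$ and every $q\in(0,1)$, there is a procedure, weakly valid at level $q$, that has $\pow\to1$. It may depend on $\alpha$ and $\nu$.
\end{enumerate}
\end{thm}

By Cauchy interlacing, for $T\subset T'$,
\begin{equation}\label{e_inter}
0\le\sN_t(\bsigma_{T'T'})-\sN_t(\bsigma_{TT})\le|T'\setminus T| .
\end{equation}
Hence $L_a$ is nondecreasing and $1$-Lipschitz in $a$. The Schur complement formula gives
\begin{equation}\label{e_schur}
L_a=\frac ap\sum_{j=1}^p\E\frac1{1+s_j},\qquad
s_j=\min_{b\in\R^{T\setminus\{j\}}}\big\{\var(X_j-b^\top X)+\|b\|^2\big\}.
\end{equation}
Thus $L_a$ regresses $X_j$ on a random fraction $a$ of the other predictors, whereas \eqref{e_lp} regresses it on all of them.

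The criterion depends on which guarantee is required, as follows.

\medskip
\noindent{\sc No guarantee:} Consistency under the prior is possible for all $\alpha<a$ if and only if $a\le\delta$ and $L_a\to0$ (Section~\ref{sec_base}).

\medskip
\noindent{\sc FDR control:} The extra condition is exactly $K\to0$ (Section~\ref{sec_gen}).

\medskip
\noindent{\sc A valid test for each variable:} This class contains all knockoff filters. For $\alpha<\delta$, its ESD is $\LP$ (Theorem~\ref{thm_coord}).

\medskip
\noindent{\sc Sparse graphical models:} If the conditional independence graph has $O(p)$ edges, the three criteria coincide (Theorem~\ref{thm_graph}).

\section{Baseline: selection without a guarantee}\label{sec_base}

Let $(\bX_1,\bY_1)$ consist of the first $n_1$ observations, where $n_1/p\to\delta$. The \emph{sparsest fit} is
\begin{equation}\label{e_fit}
\hat\theta\in\mathop{\rm argmin}_{t\in\R^p}\big\{\|t\|_0:\ \|\bY_1-\bX_1t\|^2\le2n_1n\sigma^2\big\},
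\end{equation}
with $\hat\theta=0$ if the constraint set is empty. It does not use $\bsigma$, $\alpha$ or $\nu$. We call any estimator $\hat\theta$ with support $\hat S$ \emph{accurate} if, under the prior and for every $h>0$,
\begin{equation}\label{e_acc}
\|\hat\theta-\theta\|_{\bsigma}^2=O_\p(p),\qquad|\hat S\triangle S|=o_\p(p),\qquad\#\{j:|\hat\theta_j-\theta_j|>h\}=o_\p(p).
\end{equation}

\begin{thm}\label{thm_fit}
Let $\alpha<a\wedge\delta$, let $\nu$ be admissible, and put $L=\limsup_pL_a$. Selecting the support of \eqref{e_fit} gives
\[
\limsup_{p\to\infty}\{\fdr+(1-\pow)\}\le CL^\kappa
\]
under the prior, where $C,\kappa>0$ depend only on $(\alpha,a,\delta,\sigma,\nu)$. If $L=0$, the sparsest fit is accurate.
\end{thm}

The hypothesis concerns random subsets, but the estimator searches over all subsets, including badly conditioned ones. To connect the two, we split the null variables at random into boundedly many classes, each of which remains nearly linearly independent of $S$. Any competing support places a fixed share of its wrong variables in one class. Those variables cannot help to explain the signal, and a dimension count shows that the competitor misses linearly many directions.

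\begin{prop}[Lower bound]\label{prop_fit}
Let $\nu$ be regular. There is $c=c(\alpha,\nu,\sigma)>0$ such that, for all $n$, $p$ and $\bsigma$, every procedure satisfies, under the prior,
\[
\fdr+(1-\pow)\ge c\,\max\{L_\alpha,\ \alpha-n/p\}.
\]
\end{prop}

Every covariance sequence therefore has a critical sparsity, namely the supremum of the $a\le1\wedge\delta$ for which $L_a\to0$ (zero if there are none). Consistent selection is possible below it and impossible above it. We make no claim at the critical value itself.

\section{Results for general procedures with FDR control}\label{sec_gen}

A good sparse fit does not show that $\theta$ is sparse, since a vector with a different support may explain the data equally well. We therefore hold out a vanishing fraction of the sample to certify the fit. Assume $n\ge3$ and set
\begin{equation}\label{e_tune}
\rho=\sqrt K\vee p^{-1},\qquad m=\lceil\rho^{1/3}n/4\rceil,\qquad\tau^2=p\rho^{-1/3}.
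\end{equation}
The \emph{certified selection} procedure at level $q$ has four steps.

\begin{enumerate}
\item {\bf Fit.} Compute a pilot $\hat\theta$ from the first $n_1=n-2m$ observations. Let $\hat S$ be its support and $k=|\hat S|$. If $k=0$, select nothing. Otherwise, form $J$ by removing from $\hat S$ the $\lfloor qk/4\rfloor$ indices with the largest $|\hat\theta_j|$.

\item {\bf Collect scores.} For each of the other $2m$ observations, let
\[
\zeta_i=\tau\sin(r_i)\,(\bP X_i)_J+\cos(r_i)\,\hat\theta_J,\qquad r_i=(Y_i-X_i^\top\hat\theta)/\tau .
\]
Let $\bar\zeta'$ and $\bar\zeta''$ be the averages of the first $m$ and the last $m$ scores.

\item {\bf Form a confidence set.} Let $\bQ$ be the projector in $\R^J$ onto the eigenvectors of $\bP_{JJ}$ with eigenvalue at most $\rho\sqrt p$. Put
\begin{gather*}
U=(\bar\zeta'-\hat\theta_J)^\top\bQ\,(\bar\zeta''-\hat\theta_J),\qquad
g=\frac2m\big(\tau^2\|\bQ\bP_{JJ}\bQ\|_F+\|\hat\theta_J\|^2\big),\\
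\cC=\big\{u\in\R^J:\ \|\bQ(u-\hat\theta_J)\|^2\le\max(2U,\,24g/q)\big\}.
\end{gather*}

\item {\bf Test.} If every $u\in\cC$ has at most $qk/4$ zero coordinates in $J$, select $\hat S$. Otherwise select nothing.
\end{enumerate}

As $\tau\to\infty$ the score becomes the usual one-step debiased estimator. The sine and cosine keep its variance bounded for any response, while its mean stays exactly zero on null variables. The set $\cC$ is unbounded along the kernel of $\bQ$. This does no harm, because a subspace of dimension $o(p)$ cannot cancel linearly many independent continuous coefficients.

\begin{thm}\label{thm_cert}
\begin{enumerate}
\item[(a)] For every $\bsigma$ and every pilot, certified selection is valid at level $q$.
\item[(b)] If $K\to0$, $\nu$ is admissible and the pilot is accurate, then the procedure selects $\hat S$ w.h.p. In particular it is consistent.
\end{enumerate}
\end{thm}

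No procedure can dispense with the condition on $K$.

\begin{prop}[Lower bound]\label{prop_cert}
Suppose $\limsup_pK>0$. For every $\alpha$ and admissible $\nu$ there is $q_0>0$ such that no procedure that is weakly valid at level $q_0$ has $\pow\to1$.
\end{prop}

The proof takes linearly many nonzero coefficients and cancels or doubles each by a coin flip, compensating along the weak directions of $\bsigma$. The first-order effects on the data average out. Each weak eigenvalue then contributes its square to the $\chi^2$ divergence, which explains the threshold $p^{-1/2}$.

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Under (i) we have $m=o(n)$. The sparsest fit is then accurate by Theorem~\ref{thm_fit}, and Theorem~\ref{thm_cert} gives (ii). Clearly (ii) implies (iii). Under (iii), Proposition~\ref{prop_fit} gives $c\limsup_p\max\{L_\alpha,\alpha-n/p\}\le q$ for all $q$ and all $\alpha<a$. So $\alpha\le\delta$ and $L_\alpha\to0$. Letting $\alpha\uparrow a$ and using $L_a\le L_\alpha+a-\alpha$ gives $a\le\delta$ and $L_a\to0$. Proposition~\ref{prop_cert} gives $K\to0$.
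\end{proof}

\section{Conditional independence and ESD}\label{sec_ci}

Call a procedure \emph{coordinatewise valid} if, in \eqref{e_model}, $\p_\theta[j\in R]\le1/2$ whenever $\theta_j=0$. Every knockoff filter has this property, whatever its mechanism and statistic, because a null statistic is symmetric and must be positive to be selected. So does the Benjamini--Hochberg procedure at level $q\le1/2$ applied to valid $p$-values, such as those of conditional randomization tests. The functional \eqref{e_lp} is the ESD of this whole class, including when $\delta\le1$.

\begin{thm}\label{thm_coord}
Let $\alpha<\delta$ and let $\nu$ be admissible. If a coordinatewise valid procedure has $\pow\to1$, then $\LP\to0$. Conversely, if $\LP\to0$, then for every $q\le1/2$ some coordinatewise valid procedure is valid at level $q$ and has $\pow\to1$.
\end{thm}

The conditional independence graph joins $j\ne l$ when $\bP_{jl}\ne0$. When it is sparse, as for the trees studied in \cite{LR}, leaving the coordinatewise valid class does not enlarge the set of designs that allow consistency.

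\begin{thm}\label{thm_graph}
For any covariance sequence, $\LP\to0$ implies $\esd_1\to0$. If the conditional independence graph has $O(p)$ edges and $L_a\to0$ for some $a>0$, then $\LP\to0$.
\end{thm}

\section{Examples}\label{sec_ex}

\noindent{\sc A factor model:} Fix $\beta\in(0,1)$. Let $\bW$ be a $p\times\lfloor\beta p\rfloor$ matrix of independent $\cN(0,1/p)$ entries, and let
\[
\bsigma=M\,\bW\bW^\top+s\,\bI,\qquad M=M_p\to\infty,\qquad s=s_p\in(0,1].
\]
The following holds for almost every sequence of loadings $\bW$. For $a\le\beta$, the Marchenko--Pastur limit of $(\bW\bW^\top)_{TT}$ has no atom at zero, so $L_a\to0$. For $a>\beta$, counting ranks gives $L_a\ge(a-\beta)/2$. Also $K=(1-\beta)/(1+s\sqrt p)+o(1)$. Finally, the diagonal entries of the projector onto $\ker\bW^\top$ are Beta variables that concentrate at $1-\beta$, so $\min_j\bP_{jj}\ge(1-\beta-o(1))/s$. Hence, for $\alpha<\beta\wedge\delta$:

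\begin{center}
\begin{tabular}{ll}
\hline
Class of procedures & Consistency is possible\\
\hline
No guarantee & for every $s$\\
Valid, at every fixed level $q$ & if and only if $s\sqrt p\to\infty$\\
Coordinatewise valid, including knockoffs & never\\
\hline
\end{tabular}
\end{center}

Take for instance $s=p^{-1/3}$. By \eqref{e_kl} below, every test of a single hypothesis $\theta_j=0$ has power at most its level plus $o(1)$ against bounded $\theta_j$. Yet certified selection finds almost all non-null variables, with a finite-sample FDR guarantee.

When $s\sqrt p\to\infty$ and $\alpha$ is below a constant depending on $(\beta,\delta)$, this takes polynomial time. The standard union bound for Gaussian matrices, applied to $\bW$ and then to $\bX_1$, shows that $\bX_1/\sqrt{M\beta n_1}$ has restricted isometry constant at most $0.3$ at order $3\alpha p$, w.h.p. By \cite{Can}, the $\ell_1$ minimizer $\tilde\theta$ over the constraint set of \eqref{e_fit} then satisfies $\|\tilde\theta-\theta\|^2=O_\p(p/M)$. Let $\hat\theta$ be its hard thresholding at $t=M^{-1/3}$. Then
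\[
|\hat\theta_j-\theta_j|\le2|\tilde\theta_j-\theta_j|+|\theta_j|\,\bone\{|\theta_j|\le2t\},
\]
so $\|\hat\theta-\theta\|^2=O_\p(p/M)$. A selection error at $j$ requires $|\tilde\theta_j-\theta_j|\ge t$ or $0<|\theta_j|\le2t$, so there are $o_\p(p)$ of them. Since $\|\bsigma\|=O(M)$, this pilot is accurate. Moreover $\|\bP\|=1/s\le\rho\sqrt p$ for large $p$. So $\bQ=\bI$, and Step 4 reduces to sorting the $|\hat\theta_j|$.

\medskip
\noindent{\sc One collinearity:} Let $\bsigma=M(\bI-\bone\bone^\top/p)+p^{-3}\bone\bone^\top$ with $M\to\infty$, so that the predictors nearly sum to zero. Then $\bP_{jj}\ge p$ for all $j$, so no knockoff filter is consistent, while $\esd_1\to0$.

This example also shows that atoms cannot be allowed in Theorem~\ref{thm_main}. The laws of the data under $\theta$ and $\theta-\bone$ have Kullback--Leibler divergence $1/(2p\sigma^2)$. If the nonzero coefficients all equal $1$, these two vectors have disjoint supports. A procedure with full power then has worst-case FDR at least $\alpha-o(1)$.

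\appendix

\section{Proof of Theorem~\ref{thm_fit}}

The first lemma is a crude form of a small ball inequality of Rudelson and Vershynin~\cite{RV}.

\begin{lem}\label{lem_ball}
Let $Z\in\R^k$ have independent coordinates with law $\nu$, and let $F$ be a subspace of dimension $d\ge1$. With $C_\nu=2\pi e\|f\|_\infty^2$, for all $x>0$,
\[
\p\big[\|\Pi_FZ\|^2\le xd\big]\le2^{k/2}(C_\nu x)^{d/2}.
\]
\end{lem}

\begin{proof}
Let the columns of $\mathbf V\in\R^{k\times d}$ be an orthonormal basis of $F$. By the Cauchy--Binet formula, the squares of its $d\times d$ minors sum to one. So some set of $d$ rows has determinant at least $2^{-k/2}$ in absolute value. Given the coordinates of $Z$ outside this set, $\mathbf V^\top Z$ has density at most $2^{k/2}\|f\|_\infty^d$. A ball of radius $\sqrt{xd}$ in $\R^d$ has volume at most $(2\pi ex)^{d/2}$.
\end{proof}

\begin{lem}\label{lem_pred}
If $\alpha<\delta$, there is $C_0=C_0(\alpha,\delta,\sigma)$ such that, w.h.p., the sparsest fit satisfies $|\hat S|\le|S|$ and $\|\hat\theta-\theta\|_{\bsigma}^2\le C_0p$.
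\end{lem}

\begin{proof}
The vector $\theta$ is feasible in \eqref{e_fit} w.h.p. In that case $|\hat S|\le|S|$ and $\|\bX_1(\hat\theta-\theta)\|^2\le8n_1n\sigma^2$.

Choose $\gamma>0$ with $\alpha<(1-\gamma)\delta$. W.h.p.\ $|S|+1\le(1-\gamma)n_1$, and we condition on such a $\theta$. The matrix $\bG=\bX_1\bsigma^{-1/2}$ is standard Gaussian, so $\|\bG\|\le\Lambda\sqrt{n_1}$ w.h.p., where $\Lambda=2+\delta^{-1/2}$. Let $c\in(0,1)$. For each $T$ with $|T|\le|S|$, the unit sphere of the subspace $\bsigma^{1/2}(\R^T+\R\theta)$ has a $(c/\Lambda)$-net with at most $(3\Lambda/c)^{(1-\gamma)n_1}$ points. For a unit vector $u$, the $\chi^2$ lower tail gives $\p[\|\bG u\|\le2c\sqrt{n_1}]\le(4c)^{n_1}$.

The union bound over all these nets is at most $2^p(12\Lambda c^\gamma)^{n_1}$, which vanishes if $c$ is a small enough constant. So w.h.p.\ $\|\bG u\|\ge c\sqrt{n_1}\|u\|$ on all these subspaces. Taking $u=\bsigma^{1/2}(\hat\theta-\theta)$ gives $\|\hat\theta-\theta\|_{\bsigma}^2\le8n\sigma^2/c^2$.
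\end{proof}

\noindent{\bf Random classes.} Fix an integer $r$ with $\alpha':=\alpha+(1-\alpha)/r\le a$. Assign each $j\notin S$, independently and uniformly, to one of $r$ classes $B_1,\dots,B_r$. Each set $S_i=S\cup B_i$ contains every index independently with probability $\alpha'$. By \eqref{e_DN}, \eqref{e_inter} and the Efron--Stein inequality, for any $M>0$,
\begin{equation}\label{e_N}
\E\,\sN_M(\bsigma_{S_iS_i})\le(1+M)pL_a,\qquad\var\big(\sN_M(\bsigma_{S_iS_i})\big)\le p .
\end{equation}
We may assume $L<1$. Fix $\ell\in(L,1)$ and set
\[
M=\ell^{-1/2},\qquad\kappa=\frac1{16r+2},\qquad C_1=\max\{5,\,4r,\,2rC_0C_\nu\},\qquad\epsilon=C_1\ell^\kappa .
\]
By \eqref{e_N}, w.h.p.\ $\sN_M(\bsigma_{S_iS_i})\le2\sqrt\ell\,p\le\epsilon p/(2r)$ for all $i$. We condition on $S$ and on classes with this property. The coordinates of $\theta_S$ are still independent with law $\nu$.

\medskip
\noindent{\bf Every competitor misses many directions.} Let $|T|\le|S|$ and $t:=|S\setminus T|\ge\epsilon p$. Then $|T\setminus S|\le t$. Choose $i$ with $|T\cap B_i|\ge|T\setminus S|/r$, and let $V=S\cup(T\cap B_i)\subset S_i$. We have
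\[
|V|-|T|=t-|T\setminus S|+|T\cap B_i|\ge t-(1-1/r)|T\setminus S|\ge t/r .
\]
Let $\bA=\bsigma^{1/2}$, and let $\Pi^\perp$ project onto the orthogonal complement of the columns of $\bA_T$. By \eqref{e_inter}, $\|\bA x\|^2\ge M\|x\|^2$ on a subspace of $\R^V$ of codimension at most $\epsilon p/(2r)$. Requiring $\Pi^\perp\bA x=\bA x$ adds at most $|T|$ linear conditions. Hence $\Pi^\perp\bA_V$ has at least
\[
|V|-|T|-\epsilon p/(2r)\ge t/(2r)
\]
singular values that are at least $\sqrt M$. Its columns in $T$ vanish and $V\setminus T=S\setminus T$, so the same is true of $\Pi^\perp\bA_{S\setminus T}$. Let $F_T\subset\R^{S\setminus T}$ be spanned by the corresponding right singular vectors, and let $d=\dim F_T\ge t/(2r)$. For every $\theta'\in\R^T$,
\begin{equation}\label{e_far}
\|\theta-\theta'\|_{\bsigma}^2\ge\|\Pi^\perp\bA_{S\setminus T}\,\theta_{S\setminus T}\|^2\ge M\|\Pi_{F_T}\theta_{S\setminus T}\|^2 .
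\end{equation}

\medskip
\noindent{\bf Union bound.} We have $p\le2rd/\epsilon$ and $1/(\epsilon M)=\ell^{8r\kappa}/C_1$. By Lemma~\ref{lem_ball}, the right side of \eqref{e_far} is at most $C_0p$ with probability at most
\[
2^{t/2}\Big(\frac{2rC_0C_\nu}{\epsilon M}\Big)^{d/2}\le2^{t/2}\ell^{4r\kappa d}\le2^{t/2}(\epsilon/C_1)^{2t}.
\]
For a given $t$ there are at most $(ep/t)^{2t}\le(e/\epsilon)^{2t}$ sets $T$. The total probability is therefore at most $\sum_{t\ge\epsilon p}(\sqrt2e^2/25)^t\to0$.

By Lemma~\ref{lem_pred}, it follows that $|\hat S\setminus S|\le|S\setminus\hat S|<\epsilon p$ w.h.p. The proportion of false discoveries and the proportion of missed variables are then both at most $\epsilon p/|S|$. Since $|S|/p\to\alpha$, letting $\ell\downarrow L$ proves the bound with $C=2C_1/\alpha$.

\medskip
\noindent{\bf Accuracy when $L=0$.} It remains to prove the last property in \eqref{e_acc}. We drop the earlier conditioning. By \eqref{e_N} and the above, we can choose $M=M_p\to\infty$ and $\eta_p\to0$ such that, w.h.p., $\sN_M(\bsigma_{S_1S_1})\le\eta_pp$ and $|\hat S\setminus S|\le\eta_pp$. Given $S_1$, its elements belong to $B_1$ independently with probability $\pi_1=1-\alpha/\alpha'>0$.

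For $D\subset[p]$ with $|D|\le\eta_pp$, let $E_D\subset\R^{S_1\cup D}$ be spanned by the eigenvectors of $\bsigma_{S_1\cup D,\,S_1\cup D}$ with eigenvalue at most $M$. By \eqref{e_inter}, $\dim E_D\le2\eta_pp$. Consider the family of all sets
\[
G=\{j\in S_1:|x_j|>h/2\},\qquad x\in E_D,\quad|D|\le\eta_pp .
\]
It is determined by $S_1$. For fixed $D$, each member is the union of two subsets cut by halfspaces from at most $p$ fixed points in dimension $\dim E_D$. By the Sauer--Shelah lemma, the whole family has $e^{o(p)}$ members. Chernoff's bound gives $\p[|G\cap B_1|<\pi_1|G|/2\mid S_1]\le e^{-\pi_1|G|/8}$. So for any fixed $\epsilon'>0$, w.h.p.\ every member with $|G|\ge\epsilon'p$ has $|G\cap B_1|\ge\pi_1\epsilon'p/2$.

Now take $D=\hat S\setminus S$ and write $\hat\theta-\theta=x+w$, with $x\in E_D$ and $w\perp E_D$. Then $M\|w\|^2\le C_0p$, so $W=\{j:|w_j|>h/2\}$ has size $o(p)$. Let $G$ be the set associated with $x$. The vector $\hat\theta-\theta$ vanishes on $B_1\setminus D$, so $G\cap B_1\subset D\cup W$. This forces $|G|<\epsilon'p$. Finally, $\{j:|\hat\theta_j-\theta_j|>h\}\subset G\cup D\cup W$, and $\epsilon'$ is arbitrary. \qed

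\section{Proof of Proposition~\ref{prop_fit}}

The definitions give
\begin{equation}\label{e_ham}
\fdr\ge\E|R\setminus S|/p,\qquad1-\pow\ge\E|S\setminus R|/p .
\end{equation}
Let $\bA=\bX/(\sigma\sqrt n)$, where $\bX$ is the full design matrix, and let $A_j$ be its $j$th column. The data are equivalent to $\bA$ and $y=\bA\theta+z$, with $z\sim\cN(0,\bI)$. Fix $j$ and condition on $\bA$ and $S'=S\setminus\{j\}$. Let $b$ attain
\[
\hat s_j=\min_b\big\{\|A_j-\bA_{S'}b\|^2+\|b\|^2\big\}.
\]
When $\theta_j=t$, we can write
\[
y=\bA_{S'}(\theta_{S'}+tb)+\big(z+t(A_j-\bA_{S'}b)\big).
\]
So moving $\theta_j$ from $0$ to $t$ amounts to shifting the independent coordinates of $(\theta_{S'},z)$.

We measure this shift in the Hellinger distance, $H^2(f_1,f_2)=\int(\sqrt{f_1}-\sqrt{f_2})^2$. Shifting a density of Fisher information $I$ by $u$ gives $H^2\le Iu^2/4$. Also $H^2$ is subadditive over products, and $H$ bounds total variation. Let $I_0$ be the larger of $1$ and the Fisher information of $\nu$. The laws of $y$ under $\theta_j=0$ and $\theta_j=t$ are then within total variation $1/2$ whenever $|t|\le t_j:=(I_0(1+\hat s_j))^{-1/2}$.

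Let $x$ be the conditional probability of selecting $j$ when $\theta_j=0$. The conditional probability of an error at $j$ is at least
\[
(1-\alpha)x+\alpha\,\nu([-t_j,t_j])\,(\tfrac12-x)_+\ge\tfrac12\alpha(1-\alpha)\,\nu([-t_j,t_j])\ge\frac{c'}{1+\hat s_j}.
\]
The last step holds for some $c'=c'(\alpha,\nu)>0$, because $\nu([-t,t])/t$ is bounded below on $(0,1]$.

As in \eqref{e_schur}, $\alpha\sum_j\E(1+\hat s_j)^{-1}=\E\,\sD(\bA_S^\top\bA_S)$. The matrix $\bA_S^\top\bA_S$ has rank at most $n$, so this expectation is at least $\alpha p-n$. Since $\sD$ is convex, Jensen's inequality shows that it is also at least $\E\,\sD(\bsigma_{SS}/\sigma^2)\ge(1\wedge\sigma^2)\,pL_\alpha$. Summing over $j$ and using \eqref{e_ham} completes the proof. \qed

\section{Proof of Theorem~\ref{thm_cert}}\label{app_cert}

\noindent{\bf Validity.} Fix any conditional law of $Y$ given $X$, and condition on the first $n_1$ observations. Let $\mu=\E\zeta_i$.

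Suppose $j\in J$ is null. Given $(Y,X_{\neg j})$, the variable $X_j$ is Gaussian, and its log-density has derivative $-(\bP X)_j$. With $r=(Y-X^\top\hat\theta)/\tau$, integration by parts in $X_j$ gives
\[
\tau\,\E[(\bP X)_j\sin r]=-\hat\theta_j\,\E\cos r .
\]
Thus $\mu_j=0$ for every null $j\in J$.

The vector $\bP X$ has covariance $\bP$, and $(u^\top\zeta_i)^2\le2\tau^2(u^\top(\bP X_i)_J)^2+2(u^\top\hat\theta_J)^2$ for all $u$. Therefore
\begin{equation}\label{e_cov}
\E[\zeta_i\zeta_i^\top]\preceq2\tau^2\bP_{JJ}+2\hat\theta_J\hat\theta_J^\top .
\end{equation}
It follows that the covariance $\mathbf\Gamma$ of $\bQ\zeta_i$ satisfies $\|\mathbf\Gamma\|_F\le mg$. Put $\Delta=\bQ(\mu-\hat\theta_J)$. The two averages are independent, so
\begin{equation}\label{e_U}
\E U=\|\Delta\|^2,\qquad\var U=\frac{2\Delta^\top\mathbf\Gamma\Delta}m+\frac{\|\mathbf\Gamma\|_F^2}{m^2}\le2g\|\Delta\|^2+g^2 .
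\end{equation}
If $\|\Delta\|^2\le24g/q$, then $\mu\in\cC$. Otherwise Chebyshev's inequality gives
\[
\p[\mu\notin\cC]\le\p\big[U<\|\Delta\|^2/2\big]\le8(q/24)+4(q/24)^2\le q/2 .
\]
If $\mu\in\cC$ and the procedure selects $\hat S$, then $J$ contains at most $qk/4$ null variables. So does $\hat S\setminus J$, and the false discovery proportion is at most $q/2$. Hence $\fdr\le q$.

\medskip
\noindent{\bf The radius of $\cC$ is small.} Assume now the hypotheses of (b). Then $\rho\to0$, and $k/p\to\alpha$ in probability. Choose $b$ with $\nu(\{x:|x|>b-1\})<q/8$. By \eqref{e_acc}, w.h.p.\ fewer than $\lfloor qk/4\rfloor$ indices have $|\hat\theta_j|>b$, so $\max_{j\in J}|\hat\theta_j|\le b$. On this event, for all $h,b'>0$,
\[
\|\hat\theta_J-\theta_J\|^2\le h^2p+2(b^2+b'^2)\,\#\{j:|\hat\theta_j-\theta_j|>h\}+2\sum_j\theta_j^2\,\bone\{|\theta_j|>b'\}.
\]
Since $\nu$ has a second moment, $\|\hat\theta_J-\theta_J\|^2=o_\p(p)$.

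In the linear model, $r=(X^\top(\theta-\hat\theta)+\xi)/\tau$. Given $\theta$ and $\hat\theta$, Gaussian integration by parts gives $\tau\E[\bP X\sin r]=(\theta-\hat\theta)\E\cos r$. Hence
\begin{equation}\label{e_mu}
\mu=\theta_J\,\E\cos r,\qquad\E\cos r=\exp\Big(-\frac{\|\theta-\hat\theta\|_{\bsigma}^2+n\sigma^2}{2\tau^2}\Big)=1-o_\p(1).
\end{equation}
So $\|\Delta\|^2=o_\p(p)$. Next, $\|\bQ\bP_{JJ}\bQ\|_F\le\rho p$, and \eqref{e_tune} gives $g=O(\rho^{1/3}p+\rho^{-1/3})=o(p)$ w.h.p. By \eqref{e_U}, $U=o_\p(p)$. There is therefore a deterministic sequence $\eta_p\to0$ such that, w.h.p.,
\begin{equation}\label{e_small}
\|\bQ(u-\theta_J)\|^2\le\eta_pp\qquad\text{for all }u\in\cC .
\end{equation}

\medskip
\noindent{\bf No element of $\cC$ has many zeros.} The projector $\bQ$ depends on the data only through $J$. For every $J$, interlacing and \eqref{e_DN} give
\[
\dim\ker\bQ\le\sN_{1/\rho}(\sqrt p\,\bsigma)\le(1+1/\rho)pK\le2\rho p .
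\]
Condition on $S$. For each pair $(J,Z)$ with $Z\subset J\cap S$ and $|Z|\ge q\alpha p/5$, let $F_{J,Z}$ be the intersection of $\R^Z$ with the range of $\bQ$. Its dimension is at least $q\alpha p/6$ for large $p$. By Lemma~\ref{lem_ball} and a union bound over at most $4^p$ pairs,
\begin{equation}\label{e_zero}
\p\big[\|\Pi_{F_{J,Z}}\theta_Z\|^2\le\eta_pp\text{ for some }(J,Z)\big]\le4^p\,2^{p/2}\Big(\frac{6C_\nu\eta_p}{q\alpha}\Big)^{q\alpha p/12}\to0 .
\end{equation}
Suppose some $u\in\cC$ has more than $qk/4$ zeros in $J$. Since $|\hat S\triangle S|=o_\p(p)$, w.h.p.\ this means that $u$ vanishes on a set $Z$ as above. For $x\in F_{J,Z}$ we then have
\[
x^\top\theta_J=x^\top(\theta_J-u)=x^\top\bQ(\theta_J-u).
\]
By \eqref{e_small}, $\|\Pi_{F_{J,Z}}\theta_Z\|^2\le\eta_pp$, and this event has vanishing probability by \eqref{e_zero}. So the procedure selects $\hat S$ w.h.p. \qed

\section{Proof of Proposition~\ref{prop_cert}}

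We use the restricted invertibility theorem of Bourgain and Tzafriri, in the form proved by Spielman and Srivastava~\cite{SS}. For a projector it reads as follows. \emph{If $\Pi$ is an orthogonal projector of rank $d$ in $\R^p$, there is $T_0\subset[p]$ with $|T_0|\ge\lfloor d/4\rfloor$ and $\Pi_{T_0T_0}\succeq\frac d{4p}\bI$.}

Pass to a subsequence along which $K\ge2\ell$ for some $\ell>0$. By \eqref{e_DN}, $\sN_{1/\ell}(\sqrt p\,\bsigma)\ge\ell p$. So $\bP\succeq\ell\sqrt p\,\Pi$ for a projector $\Pi$ of rank at least $\ell p$. Let $\gamma\le\ell/8$ be a small constant, chosen below. For large $p$ there is a set $T$ with
\[
|T|=\lfloor\gamma p\rfloor,\qquad\bP_{TT}\succeq(\ell^2/4)\sqrt p\,\bI .
\]

\medskip
\noindent{\bf The alternatives.} Choose $b$ with $\nu([-b,b])\ge1/2$. Fix $\theta$ and let $T_\theta=\{j\in T:0<|\theta_j|\le b\}$. For $\omega\in\{\pm1\}^T$, define $u^\omega\in\R^T$ and $w^\omega\in\R^p$ by
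\[
u^\omega_j=\omega_j\theta_j\,\bone\{j\in T_\theta\},\qquad w^\omega=\bP_T(\bP_{TT})^{-1}u^\omega .
\]
The restriction of $w^\omega$ to $T$ is $u^\omega$. So every $j\in T_\theta$ with $\omega_j=-1$ is null under $\theta+w^\omega$. Moreover,
\[
(w^\omega)^\top\bsigma\,w^{\omega'}=(u^\omega)^\top(\bP_{TT})^{-1}u^{\omega'}=:\sigma^2\,\omega^\top\bH\omega',
\]
where $\bH$ is positive semidefinite and $\|\bH\|\le h/\sqrt p$, with $h=4b^2/(\ell\sigma)^2$.

\medskip
\noindent{\bf The mixture is close to $\p_\theta$.} Let $\bar\p$ be the average of the laws $\p_{\theta+w^\omega}$ over uniform $\omega$. Integrating out the noise gives
\[
1+\chi^2(\bar\p,\p_\theta)=\E_{\omega,\omega'}\big(\E_Xe^{GG'}\big)^n,\qquad
G=\frac{X^\top w^\omega}{\sigma\sqrt n},\quad G'=\frac{X^\top w^{\omega'}}{\sigma\sqrt n},
\]
with $\omega,\omega'$ independent. The Gaussian variables $G$ and $G'$ have variances at most $v:=h\gamma\sqrt p/n=o(1)$. Their covariance is $\varrho=\omega^\top\bH\omega'/n$, and $|\varrho|\le v$. Using $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, we get, for large $p$,
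\[
\E_Xe^{GG'}=\big((1-\varrho)^2-\var G\,\var G'\big)^{-1/2}\le(1-2\varrho-v^2)^{-1/2}\le e^{\varrho+5v^2}.
\]
Let $Z$ be a standard Gaussian vector. Applying $\cosh x\le e^{x^2/2}$ twice gives
\[
\E e^{\omega^\top\bH\omega'}\le\E e^{\|\bH\omega\|^2/2}=\E e^{Z^\top\bH\omega}\le\E e^{\|\bH Z\|^2/2}=\det(\bI-\bH^2)^{-1/2}\le e^{\|\bH\|_F^2}\le e^{h^2\gamma}.
\]
Therefore $1+\chi^2\le\exp(h^2\gamma+5h^2\gamma^2p/n)$. Fix $\gamma$ so small that $\chi^2\le1/4$ for large $p$. The total variation distance between $\bar\p$ and $\p_\theta$ is then at most $1/4$, for every $\theta$.

\medskip
\noindent{\bf False discoveries.} Suppose $\pow\to1$. Under the prior, $|T_\theta|\ge\gamma\alpha p/4$ w.h.p., and $|S\setminus R|=o_\p(p)$ by \eqref{e_ham}. So there is a deterministic sequence $\theta$ with $|T_\theta|\ge\gamma\alpha p/4$ for which the event $|R\cap T_\theta|\ge\frac45|T_\theta|$ has $\p_\theta$-probability tending to one.

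Under $\bar\p$ this event has probability at least $3/4-o(1)$. Also, w.h.p., at least $\frac25|T_\theta|$ of the signs on $T_\theta$ are negative. When both events occur, the procedure makes at least $|T_\theta|/5\ge\gamma\alpha p/20$ false discoveries. Hence, for some $\omega$, the FDR at $\theta+w^\omega$ is at least $(3/4-o(1))\gamma\alpha/20$. The proposition follows with $q_0=\gamma\alpha/40$. \qed

\section{Proofs in Section~\ref{sec_ci}}

Let $w_j$ be the $j$th column of $\bP$ divided by $\bP_{jj}$. Its $j$th coordinate is $1$, and $w_j^\top\bsigma w_l=\bP_{jl}/(\bP_{jj}\bP_{ll})$.

\begin{proof}[Proof of Theorem~\ref{thm_coord}]
The vector $\theta'=\theta-\theta_jw_j$ has $\theta_j'=0$, and
\begin{equation}\label{e_kl}
\mathrm{KL}(\p_{\theta'}\|\p_\theta)=\frac{\theta_j^2}{2\sigma^2\bP_{jj}} .
\end{equation}
For any event $\mathcal E$, this divergence is at least $\p_{\theta'}[\mathcal E]\log(1/\p_\theta[\mathcal E])-\log2$. Take $\mathcal E=\{j\notin R\}$, for which $\p_{\theta'}[\mathcal E]\ge1/2$. By \eqref{e_ham},
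\[
1-\pow\ge\frac\alpha{4p}\sum_{j=1}^p\int e^{-x^2/(\sigma^2\bP_{jj})}\,\nu(dx).
\]
The right side vanishes only if $\LP\to0$.

For the converse, use \eqref{e_tune} with $\rho=\LP\vee p^{-1}$. Take the sparsest fit as pilot, and compute the scores with $J=[p]$. Let $\bar\zeta$ be the average of all $2m$ scores, and put
\[
v_j=(\tau^2\bP_{jj}+\hat\theta_j^2)/m,\qquad e_j=\bar\zeta_j^2/v_j .
\]
Given the pilot, $\bar\zeta_j$ has variance at most $v_j$ by \eqref{e_cov}, and it has mean zero for null $j$ by Appendix~\ref{app_cert}. So $\E e_j\le1$ for null $j$, for any law of the response.

Select the $k^*$ largest $e_j$, where $k^*$ is the largest $k$ such that at least $k$ indices have $e_j\ge p/(qk)$. This is the e-BH rule. It has $\fdr\le q$ under arbitrary dependence whenever $\E e_j\le1$ for all nulls~\cite{WR}. A selected index has $e_j\ge1/q$, so Markov's inequality gives coordinatewise validity.

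All but $\rho p$ indices have $\bP_{jj}\le\rho$. For these, Lemma~\ref{lem_pred} gives $(\hat\theta_j-\theta_j)^2\le\bP_{jj}\|\hat\theta-\theta\|_{\bsigma}^2\le C_0\rho p$ w.h.p. Hence $v_j=O(\rho^{1/3}+\theta_j^2p^{-2/3})$. By \eqref{e_mu} and Chebyshev's inequality, all but $o_\p(p)$ indices in $S$ have $e_j\ge2/(q\alpha)$. W.h.p.\ there are at least $\alpha p/2$ such indices, and then all of them are selected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_graph}]
We have $(\bI+\bsigma)^{-1}\preceq\bP$ and $(\bI+\bsigma)^{-1}\preceq\bI$. So $K\le L_1\le p^{-1}\sum_j(1\wedge\bP_{jj})$, which gives the first claim.

For the second, let the graph have at most $Cp$ edges. Suppose that, for some $\epsilon>0$ and infinitely many $p$, at least $\epsilon p$ indices have $\bP_{jj}\ge\epsilon$. At most $\epsilon p/2$ vertices have degree above $d=4C/\epsilon$. So we can choose greedily a set $I$ of at least $\epsilon p/(2d+2)$ pairwise non-adjacent vertices, each with $\bP_{jj}\ge\epsilon$ and degree at most $d$.

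If $x=\sum_{j\in I}c_jw_j$, then $x_j=c_j$ for $j\in I$, and
\[
\|x\|_{\bsigma}^2=\sum_{j\in I}c_j^2/\bP_{jj}\le\|x\|^2/\epsilon .
\]
Each $w_j$ is supported on $j$ and its neighbors. So $\sN_{1/\epsilon}(\bsigma_{TT})$ is at least the number of $j\in I$ that lie in $T$ together with all their neighbors. By \eqref{e_DN},
\[
L_a\ge\frac{a^{d+1}\,\epsilon}{(2d+2)(1+1/\epsilon)}
\]
for infinitely many $p$. This contradicts $L_a\to0$.
\end{proof}

\end{document}
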